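# The Exact Stability Threshold of Partial Optimality for the Potts Model

Claude

*Autonomous unpublished manuscript*

Consider the Potts model with a fixed number $l\ge3$ of labels and nonnegative coefficients. A pixel is $\gamma$-stable if it keeps a unique optimal label when the unary and pairwise coefficients are multiplied by arbitrary factors from $[1,\gamma]$. Assuming P ≠ NP, it is proved that a polynomial method that never errs can label all $\gamma$-stable pixels if and only if $\gamma\ge l-1$. The one-against-all auxiliary problems attain this threshold. Under the same assumption, no constant factor gives the analogous guarantee for excluding non-optimal labels.

## Introduction

Many image recognition tasks lead to (max, +) labeling problems, and already the Potts model with three labels is NP-hard [3]. Kovtun [1, 2] proposed to look for optimal labels in individual pixels, with the right to give no answer elsewhere. His simplest construction, one against all, solves one minimum cut problem per label and extends the isolating cuts of [3]. It can be carried out with $O(\log l)$ cuts [4]. The paper [1] also gives more general constructions. It observes that their yield ranges from nothing to almost the whole image, and leaves open how labels should be ordered and split.

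Stronger sufficient conditions were later obtained from linear programming [5–8]. Several of them, like dead-end elimination [9], also exclude single labels. These works compare sufficient conditions with each other, and [6] shows that finding the best condition in certain families is NP-hard. A more basic question remains: how clearly must a label be determined before an efficient method can be guaranteed to certify it?

The stability of Bilu and Linial [10] gives a natural scale for this question. For multiway cut, Velednitsky [11] proved that isolating cuts solve every instance whose *entire* solution is $(l-1)$-stable, and that this factor is tight for that algorithm. Linear programming does better. It needs only the factor $4$ [12], and in fact $2-2/l$ [13].

Real images are stable only in parts. Lang, Sontag and Vijayaraghavan therefore studied stable blocks [14]. They also showed [15] that the expansion algorithm returns an exact solution of a problem perturbed by factors from $[1,2]$. That algorithm is thus right in all 2-stable pixels, but it does not tell which pixels these are. They note that the known results do not explain when Kovtun's procedure labels many pixels.

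One might expect linear programming to improve the factor $l-1$ for individual pixels too. The present paper shows that, for the Potts model with fixed $l\ge3$, no polynomial method does so unless P = NP. The one-against-all construction labels every $(l-1)$-stable pixel, whatever happens in the rest of the image. This is a simple pixelwise form of the result of [11]. The main contribution is the matching lower bound. It follows from a second impossibility result: unless P = NP, no polynomial method excludes all labels that remain non-optimal under perturbations by a constant factor, however large the constant is. Both lower bounds hold on the eight-connected lattice with coefficients that vary from edge to edge.

## The basic definitions

Let $T$ be a finite ***vision field***, $\Psi$ a set of pairs of neighboring pixels (edges), and $L$ a set of $l\ge3$ labels. A ***Potts problem*** asks for a labeling $k:T\to L$ of maximal quality

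$$Q(k)=\sum_{t\in T}q_t(k_t)+\sum_{\{t,t'\}\in\Psi}C_{tt'}\,[k_t=k_{t'}].\tag{1}$$

The ***coefficients*** $q_t(r)$ and $C_{tt'}$ are nonnegative rational numbers. Any $q_t$ can be made nonnegative by adding a constant, and the upper bounds below hold for every such normalization. In constructions, coefficients that are not mentioned equal zero. For disjoint $S,S'\subseteq T$, let $C(S,S')$ be the total coefficient of the edges between them. Logarithms are binary.

A ***$\gamma$-perturbation*** multiplies each coefficient by its own factor from $[1,\gamma]$. A labeling is ***$\gamma$-admissible*** if it is optimal for some $\gamma$-perturbation. Put

$$L_t(\gamma)=\{k_t : k\text{ is }\gamma\text{-admissible}\}.\tag{2}$$

These sets grow with $\gamma$, and $L_t(1)$ consists of the optimal labels of $t$. The pixel $t$ is ***$\gamma$-stable*** if $|L_t(\gamma)|=1$.

A ***partial optimality method***, briefly a method, returns for every input sets $D_t\subseteq L$ with $D_t\cap L_t(1)\ne\emptyset$. This weak requirement makes the lower bounds apply to all usual notions of partial optimality. The methods in the upper bounds satisfy the stronger requirement $L_t(1)\subseteq D_t$.

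- A method ***fixes with factor $\gamma$*** if $|D_t|=1$ in every $\gamma$-stable pixel.
- A method ***excludes with factor $\gamma$*** if $D_t\subseteq L_t(\gamma)$ in every pixel.

In both cases a smaller factor is a stronger guarantee.

## One-against-all auxiliary problems label all (l − 1)-stable pixels

For a label $s$, the auxiliary problem of [1, 2] is equivalent to maximizing the supermodular function

$$\Phi_s(U)=\sum_{t\in U}\Big(q_t(s)-\max_{r\ne s}q_t(r)\Big)-C(U,T\setminus U),\qquad U\subseteq T.\tag{3}$$

Its smallest maximizer $U_s$ is found by a minimum cut. We recall why the method is correct. Suppose that a labeling differs from $s$ exactly on a nonempty part $S$ of $U_s$. Giving $S$ the label $s$ increases $Q$ by at least $\Phi_s(U_s)-\Phi_s(U_s\setminus S)>0$. So one may put $D_t=\{s\}$ for $t\in U_s$, and $D_t=L$ in all pixels outside these sets.

***Lemma 1.*** *The one-against-all method fixes with factor $l-1$.*

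**Proof.** Fix $s$ and put $R=T\setminus U_s$. Multiply by $l-1$ the coefficients $q_t(r)$ with $t\in R$, $r\ne s$, and the coefficients of the edges inside $R$. Let $k$ be optimal for the resulting quality $Q'$. Since $Q'-Q$ depends only on the labels in $R$, the preceding argument shows that $k=s$ on $U_s$.

Let $S=\{t\in R:k_t=s\}$, and let $k^r$ be obtained by giving $S$ the label $r$. An edge between $S$ and $R\setminus S$ is gained for exactly one $r\ne s$. Hence

$$\begin{aligned}\frac1{l-1}\sum_{r\ne s}\big(Q'(k^r)-Q'(k)\big)&=\sum_{t\in S}\Big(\sum_{r\ne s}q_t(r)-q_t(s)\Big)+C(S,R\setminus S)-C(S,U_s)\\&\ge\Phi_s(U_s)-\Phi_s(U_s\cup S)\ge0.\end{aligned}\tag{4}$$

Some $k^r$ is therefore optimal for $Q'$, and it uses $s$ nowhere in $R$. Thus $L_t(l-1)=\{s\}$ implies $t\in U_s$. ∎

## The main result

An ***extension*** of a Potts problem adds any number of new pixels, with arbitrary coefficients among themselves, and at most one edge between an old and a new pixel. This edge has coefficient $1$. Every problem is an extension of itself. The following lemma is proved in the next three sections.

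***Lemma 2.*** *Fix $l\ge3$ and distinct labels $a,b,c$. Given an integer $\gamma\ge2$ and a 3-CNF formula $\varphi$ of size $n$, one can construct in time $n^{O(\log\gamma)}$ a Potts problem with a marked pixel $o$ such that, in every extension,*

$$\varphi\text{ satisfiable}\ \Rightarrow\ L_o(1)=\{a\},\qquad \varphi\text{ unsatisfiable}\ \Rightarrow\ L_o(\gamma)\subseteq\{b,c\}.\tag{5}$$

*For constant $\gamma$, the coefficients of the problem are integers bounded by a polynomial in $n$.*

***Theorem 1. (The threshold for fixing labels)*** *Fix $l\ge3$ and $\gamma\ge1$, and assume P ≠ NP. A polynomial method that fixes with factor $\gamma$ on all Potts problems with $l$ labels exists if and only if $\gamma\ge l-1$.*

**Proof.** Lemma 1 covers $\gamma\ge l-1$. Let $\gamma<l-1$. Choose a rational $\theta$ with $\gamma<\theta<l-1$ and two distinct labels $a,s$.

For each of the other $l-2$ labels $r$, take a separate copy of the problem of Lemma 2, with the triple $(a,s,r)$ and the factor $l$. Let $o_r$ be its marked pixel. Add a pixel $z$ with

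$$q_z(a)=1,\qquad q_z(s)=\theta,\qquad C_{zo_r}=1\quad(r\ne a,s).\tag{6}$$

The whole problem is an extension of each copy.

If $\varphi$ is satisfiable, all $o_r$ have label $a$ in every optimal labeling. In the pixel $z$ the label $a$ then earns $l-1$, while $s$ earns only $\theta$.

If $\varphi$ is unsatisfiable, $o_r$ has label $s$ or $r$ in every $\gamma$-admissible labeling. After perturbation, each label other than $s$ earns at most $\gamma$ in $z$, while $s$ earns at least $\theta$. Thus

$$\varphi\text{ satisfiable}\ \Rightarrow\ s\notin L_z(1),\qquad \varphi\text{ unsatisfiable}\ \Rightarrow\ L_z(\gamma)=\{s\}.\tag{7}$$

A method that fixes with factor $\gamma$ returns $D_z=\{s\}$ exactly when $\varphi$ is unsatisfiable. ∎

***Theorem 2. (Bounds for excluding labels)*** *For Potts problems with a fixed number $l\ge3$ of labels:*

*(a) some polynomial method excludes with factor $(l-1)|T|$;*

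*(b) no polynomial method excludes with a constant factor, unless P = NP;*

*(c) for fixed $0<\delta<1$, no polynomial method excludes with factor $2^{(\log|T|)^{1-\delta}}$, unless all problems in NP are solvable in quasi-polynomial time.*

**Proof of (b) and (c).** On the problem of Lemma 2, a method that excludes with factor at most $\gamma$ returns $a\in D_o$ exactly when $\varphi$ is satisfiable. This gives (b).

For (c), take $\log\gamma=\lceil(\log n)^{1/\delta}\rceil$. The construction takes quasi-polynomial time, and $\log|T|=O(\log n\log\gamma)=O((\log\gamma)^{1+\delta})$. Hence $(\log|T|)^{1-\delta}\le\log\gamma$ for large $n$, and the same test applies. ∎

Part (a) is proved after Lemma 2.

## Construction of a tree that selects one leaf

Lemma 2 rests on a tree with two properties. Any one prescribed leaf can be made to take the label $a$ in the exact optimum. Yet even a strong perturbation gives this label to only a small share of the leaves.

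The ***nodes*** of the tree are the words of length $0,\dots,h$ over the field $\mathbb F_3$. The parent of a word is obtained by deleting its last letter. There are $N=3^h$ leaves, and each is joined to two further pixels, its ***controls***. Put

$$w_i=3\cdot4^i\cdot9^{h-i},\qquad\text{so that}\quad w_{i+1}=\tfrac49w_i.\tag{8}$$

The root has $q(a)=w_0$. The edge between a node of depth $i\ge1$ and its parent has coefficient $w_i$. Each control edge has coefficient $\frac23w_h=2\cdot4^h$.

A leaf $\lambda$ defines a type for every node. The prefixes of $\lambda$ have type $a$. For any other node $u$, let $i$ be the first position with $u_i\ne\lambda_i$. The type of $u$ is $b$ if $u_i=\lambda_i+1$, and $c$ otherwise.

The ***pattern $\lambda$*** is the following labeling of the controls. Both controls of a leaf other than $\lambda$ get the type of that leaf. The first control of $\lambda$ gets $b$ and the second gets $c$.

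***Lemma 3.*** *Consider the quality of one tree with the labels of its controls fixed.*

*(i) If the controls follow the pattern $\lambda$, every optimal labeling gives $\lambda$ the label $a$.*

*(ii) Let all controls have labels in $\{b,c\}$, and let the coefficients be $\gamma$-perturbed. Take a labeling of the nodes whose quality cannot be increased by $1$ or more. Then all nodes have labels in $\{a,b,c\}$, and fewer than $2\gamma(3/4)^hN$ leaves have label $a$.*

**Proof.** (i) Call an edge broken if its ends have different labels. Suppose that a node $u$ of depth $i$ and type $b$ has a label other than $b$. We claim that the broken edges below $u$ have total coefficient at least $\frac43w_i$.

For a leaf, both control edges are broken. For an inner node, each child either has label $b$ and a broken edge to $u$, or satisfies the claim by induction. The three children therefore contribute at least $3w_{i+1}=\frac43w_i$.

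Giving the subtree of $u$ the label $b$ repairs all these edges and loses at most $w_i$. So every node of type $b$ has label $b$ in an optimal labeling. The same holds for $c$.

Now suppose that some prefix of $\lambda$ has a label other than $a$. Let $u$ be the shortest such prefix and $i$ its depth. Giving $u$ the label $a$ gains $w_i$. If $u$ is a leaf, at most one control edge is lost, which is worth $\frac23w_h$. Otherwise two children of $u$ have different labels, so the loss is at most $2w_{i+1}=\frac89w_i$. Both cases contradict optimality.

(ii) Suppose that the set $S$ of nodes with some label $r\notin\{a,b,c\}$ is nonempty. A deepest node of $S$ has a child or a control with a label $r'\ne r$. Giving $S$ the label $r'$ loses nothing and gains at least $1$, a contradiction.

Let $m$ leaves have label $a$. At least $m$ of their $2m$ controls share a label, say $b$. Replace $a$ by $b$ in all nodes. This gains at least $2\cdot4^hm$ and loses at most the unary term of the root. Hence $2\cdot4^hm-3\gamma\,9^h<1$, which gives $m<2\gamma(9/4)^h$. ∎

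## Construction of a Potts problem from a formula

A ***label cover instance*** consists of a bipartite graph $(X,Y,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. An assignment of letters to the vertices satisfies $e=(x,y)$ if $\pi_e(\sigma_x)=\sigma_y$. We use the following consequence of the PCP theorem [16] and the parallel repetition theorem [17], in the regular form of [18].

*Given $0<\varepsilon\le\frac12$ and a 3-CNF formula $\varphi$ of size $n$, one can construct in time $n^{O(\log(1/\varepsilon))}$ a label cover instance with $|\Sigma|=\varepsilon^{-O(1)}$ in which all vertices of $Y$ have the same positive degree. If $\varphi$ is satisfiable, some assignment satisfies all edges. Otherwise every assignment satisfies at most $\varepsilon|E|$ edges.*

**Parameters.** Put $\beta=1/(l\gamma+1)$. Let $h$ be the least integer for which the first relation below holds, and define $N$ and $\varepsilon$ by the other two:

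$$2\gamma(3/4)^h\le\beta/2,\qquad N=3^h,\qquad\varepsilon=\frac{\beta^4}{8N}.\tag{9}$$

Take the label cover instance for this $\varepsilon$. Identify $\Sigma$ with a subset of the smallest field $F$ of characteristic $3$ that has at least $\max(N,|\Sigma|)$ elements. Fix a surjective $\mathbb F_3$-linear map $\rho:F\to\mathbb F_3^h$. Let $\mathcal H$ be the family of maps $H(\sigma)=\rho(\alpha\sigma+\alpha')$, indexed by $(\alpha,\alpha')\in F^2$. For a random $H\in\mathcal H$, the leaves $H(\sigma)$ are uniform and pairwise independent. The numbers $N$, $1/\varepsilon$, $|\Sigma|$ and $|\mathcal H|$ are all $\gamma^{O(1)}$.

Take one tree, with its controls, for every pair $(x,H)\in X\times\mathcal H$. The quality is assembled from Potts qualities $Q_1,\dots,Q_J$ with nonnegative integer coefficients, called ***levels***. The first three levels make the exact optimum choose a satisfying assignment if one exists. The remaining levels check that assignment in a way that survives perturbation.

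**Level 1: switches.** A ***switch*** is a pixel with a list of two labels, each of which has unary coefficient $1$ in $Q_1$. All controls are switches with the list $\{b,c\}$.

Call a pair $(x,\sigma)\in X\times\Sigma$ a ***choice***. Each choice gets two switches, $p^b$ with the list $\{a,b\}$ and $p^c$ with the list $\{a,c\}$. The choice is ***selected*** if $p^b$ has label $b$.

Two distinct choices $(x,\sigma)$ and $(x',\sigma')$ ***conflict*** if $x=x'$, or if there are edges $e=(x,y)$ and $e'=(x',y)$ with $\pi_e(\sigma)\ne\pi_{e'}(\sigma')$. Each conflict gets its own switch with the list $\{b,c\}$.

**Level 2: implications.** Let the lists of two switches $p,p'$ have exactly one common label $r$, and let $r'$ be the other label in the list of $p$. When both switches respect their lists, the expression

$$[k_p=r']+[k_p=k_{p'}]\tag{10}$$

equals $1$ if the implication $k_p=r\Rightarrow k_{p'}=r$ holds, and $0$ otherwise. The level $Q_2$ is a sum of such expressions.

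For each choice we include $k_{p^c}=a\Rightarrow k_{p^b}=a$. A selected choice must then have $k_{p^c}=c$. We say that a choice ***demands*** the label $r\in\{b,c\}$ at a switch $p'$ when we include $k_{p^r}=r\Rightarrow k_{p'}=r$. There are two kinds of demands.

- The choice $(x,\sigma)$ demands the pattern $H(\sigma)$ at the controls of the tree $(x,H)$, for every $H$.
- At the switch of a conflict, one of its two choices demands $b$ and the other demands $c$.

A set of choices can be the selected set, with all lists and implications respected, exactly when it contains no conflict. Indeed, a conflict produces opposite demands. Without conflicts the demands are consistent, and both switches of every other choice can take the label $a$.

**Level 3.** For each choice put $q_{p^b}(b)=1$. Thus $Q_3$ counts the selected choices.

**Level 4.** This level is the sum of the qualities of all trees.

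**Later levels: gates.** A ***gate*** is a new pixel $g$ with a nonempty set of earlier pixels as inputs. It has $q_g(a)=1$ and an edge of coefficient $K=l(\gamma+1)$ to each input. These terms are placed on the first level after level 4 that is also later than the levels of all gates among its inputs.

The ***disjunction*** of a nonempty set of pixels is the root of a balanced tree of gates over this set, each gate having one or two inputs. The disjunction of the empty set is a new switch with the list $\{b,c\}$. We build the following pixels.

1. For each choice, $f_{x\sigma}$ is a gate whose inputs are the leaves $H(\sigma)$ of the trees $(x,H)$, $H\in\mathcal H$.
2. For $e=(x,y)$ and $\tau\in\Sigma$, $d_{e\tau}$ is the disjunction of the $f_{x\sigma}$ with $\pi_e(\sigma)=\tau$.
3. For $y\in Y$ and $\tau\in\Sigma$, $g_{y\tau}$ is a gate with the inputs $d_{e\tau}$, where $e$ runs over the edges at $y$.
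4. For $y\in Y$, $d_y$ is the disjunction of the $g_{y\tau}$, $\tau\in\Sigma$.
5. The marked pixel $o$ is a gate with the inputs $d_y$, $y\in Y$.

Let $W$ be the sum of all coefficients of all levels. The constructed problem has the quality

$$Q=\sum_{j=1}^{J}M^{J+1-j}Q_j,\qquad M=\gamma(W+1)+1.\tag{11}$$

Here $J=O(\log\gamma)$, while $W$ and the number of pixels are $n^{O(\log\gamma)}$. The bounds on time and coefficients in Lemma 2 follow.

## Admissible labelings of the constructed problem

Fix an extension of the problem (11). A perturbation multiplies all contributions to one coefficient by the same factor. It therefore induces a $\gamma$-perturbation $Q'_j$ of every level.

***Lemma 4.*** *(i) Every optimal labeling maximizes $(Q_1,\dots,Q_J)$ lexicographically.*

*(ii) Let $k$ be optimal for a $\gamma$-perturbation. No relabeling of pixels of (11) that preserves $Q'_1,\dots,Q'_{j-1}$ increases $Q'_j$ by $1$ or more.*

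**Proof.** Keep the pixels added by the extension fixed. The levels after $j$, together with the connecting edge, contribute an amount between $0$ and $\gamma(W+1)M^{J-j}<M^{J+1-j}$. They cannot offset a gain of $1$ on level $j$. This proves (ii). Unperturbed levels take integer values, so (i) follows. ∎

***Lemma 5.*** *(i) In an optimal labeling, a gate has label $a$ whenever at least half of its inputs do.*

*(ii) In a $\gamma$-admissible labeling:*

- *all switches respect their lists;*
- *all nodes and gates have labels in $\{a,b,c\}$;*
- *at most $\beta N/2$ leaves of each tree have label $a$;*
- *a gate has label $a$ only if at least a share $\beta$ of its inputs do.*

**Proof.** Relabeling a gate changes no earlier level. On its own level it changes only its own terms.

(i) If at least half of the inputs have label $a$, this label earns strictly more on that level than any other. Apply Lemma 4(i).

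(ii) Lemma 4(ii) with $j=1$ gives the claim about switches. With $j=4$ it shows that Lemma 3(ii) applies to every tree. Together with (9), this gives the claims about nodes and leaves.

Next consider the gates in the order of their levels. If all inputs have labels in $\{a,b,c\}$, any other label earns nothing, while the label of an input earns at least $K$. So the gate also has a label in $\{a,b,c\}$.

Finally, let a gate with label $a$ have $m$ inputs, of which $i$ have label $a$. Some label $r\ne a$ occurs on at least $(m-i)/l$ inputs. Lemma 4(ii), applied to the change from $a$ to $r$, gives

$$K\,\frac{m-i}{l}-\gamma(Ki+1)<1.\tag{12}$$

Since $K=l(\gamma+1)$, this means $m-i<l\gamma i+1$. Both sides are integers, so $m\le(l\gamma+1)i$, that is, $i\ge\beta m$. ∎

In particular, in an optimal labeling a disjunction has label $a$ if one of its arguments does. In a $\gamma$-admissible labeling it has label $a$ only if one of its arguments does.

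The next lemma shows that a perturbation can make only a limited number of letters appear selected. Its proof is the second moment calculation familiar from the leftover hash lemma [19].

***Lemma 6.*** *For a $\gamma$-admissible labeling and $x\in X$, let $\Lambda_x$ be the set of letters $\sigma$ for which $f_{x\sigma}$ has label $a$. Then $|\Lambda_x|\le4N/\beta^2$.*

**Proof.** Choose $H\in\mathcal H$ and a leaf $\lambda$ independently and uniformly. Let $Z$ be the number of $\sigma\in\Lambda_x$ with $H(\sigma)=\lambda$. It has mean $\mu=|\Lambda_x|/N$ and, by pairwise independence, variance at most $\mu$.

Let $\chi$ indicate that the leaf $\lambda$ of the tree $(x,H)$ has label $a$. Lemma 5(ii) gives $\mathbb E\chi\le\beta/2$. Applied to the gates $f_{x\sigma}$ with $\sigma\in\Lambda_x$, it also gives $\mathbb E[\chi Z]\ge\beta\mu$. By the Cauchy–Schwarz inequality,

$$\beta\mu\le\mu\,\mathbb E\chi+\mathbb E[\chi(Z-\mu)]\le\beta\mu/2+\sqrt\mu.\tag{13}$$

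Hence $\mu\le4/\beta^2$. ∎

**Proof of Lemma 2.** Let $\varphi$ be satisfiable, and take an optimal labeling. By Lemma 4(i), it respects all lists and implications and selects a largest set of choices without conflicts. A satisfying assignment provides such a set of size $|X|$, and no larger one exists. So exactly one choice $(x,\sigma_x)$ is selected for each $x$. As there are no conflicts, all edges $e=(x,y)$ at a vertex $y$ give the same letter $\sigma_y=\pi_e(\sigma_x)$.

The controls of the tree $(x,H)$ follow the pattern $H(\sigma_x)$. Nodes do not occur in the first three levels, so they maximize $Q_4$ for these controls. By Lemma 3(i), the leaf $H(\sigma_x)$ has label $a$. Lemma 5(i) now gives the label $a$ successively to all the pixels $f_{x\sigma_x}$, $d_{e\sigma_y}$, $g_{y\sigma_y}$, $d_y$, and to $o$. Thus $L_o(1)=\{a\}$.

Conversely, suppose that $o$ has label $a$ in a $\gamma$-admissible labeling. By Lemma 5(ii), at least $\beta|Y|$ vertices $y$ have a letter $\sigma_y$ for which $g_{y\sigma_y}$ has label $a$. At each such vertex, at least a share $\beta$ of the edges $e=(x,y)$ satisfy $\sigma_y\in\pi_e(\Lambda_x)$. The degrees in $Y$ are equal, so there are at least $\beta^2|E|$ such edges.

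Choose $\sigma_x$ uniformly from each nonempty $\Lambda_x$, and give the remaining vertices arbitrary letters. By Lemma 6, the expected number of satisfied edges is at least

$$\beta^2|E|\cdot\frac{\beta^2}{4N}=2\varepsilon|E|.\tag{14}$$

Hence $\varphi$ is satisfiable. For an unsatisfiable formula we therefore have $a\notin L_o(\gamma)$, and Lemma 5(ii) leaves only $b$ and $c$. ∎

## Iterative exclusion of labels by minimum cuts

We now prove Theorem 2(a). Fix a label $a$. For $t\in A\subseteq T$ and $S\subseteq A$, put

$$\mathrm{in}_A(S)=\sum_{t'\in S}q_{t'}(a)+C(S,A\setminus S),\qquad \mathrm{out}_A(t)=\sum_{r\ne a}q_t(r)+C(\{t\},T\setminus A).\tag{15}$$

Start with $A=T$. As long as possible, remove from $A$ a pixel $t$ such that

$$\mathrm{out}_A(t)>(l-1)\min_{S:\ t\in S\subseteq A}\mathrm{in}_A(S).\tag{16}$$

Each test is a minimum cut problem. At the end, include $a$ in $D_t$ exactly when $t\in A$. Do this for every label.

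*No optimal label is lost.* Let $B$ be the set of pixels with label $a$ in an optimal labeling, and assume inductively that $B\subseteq A$. Suppose that some $t\in B$ satisfies (16), with minimizer $S$. Give $S\cap B$ a label $r\ne a$, and sum the changes of quality over all such $r$. The sum equals

$$\sum_{t'\in S\cap B}\mathrm{out}_B(t')-(l-1)\,\mathrm{in}_B(S\cap B)\ \ge\ \mathrm{out}_A(t)-(l-1)\,\mathrm{in}_A(S)>0.\tag{17}$$

This contradicts optimality.

*Every retained label is admissible.* Let $A$ be the final set and $\gamma=(l-1)|T|$. Multiply by $\gamma$ the coefficients $q_t(a)$ with $t\in A$ and those of the edges inside $A$. Take an optimal labeling of this perturbation, and let $S$ be the part of $A$ where it differs from $a$. Giving $S$ the label $a$ changes the quality by at least

$$\gamma\,\mathrm{in}_A(S)-\sum_{t\in S}\mathrm{out}_A(t)\ \ge\ \big(\gamma-(l-1)|S|\big)\,\mathrm{in}_A(S)\ \ge\ 0,\tag{18}$$

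because (16) fails for every $t\in A$. Hence $a\in L_t(\gamma)$ for all $t\in A$. ∎

## Consequences for lattices and for arbitrary sufficient conditions

Throughout this section $l\ge3$ is fixed. We first transfer the lower bounds to a usual vision field.

***Corollary 1.*** *The lower bounds of Theorems 1 and 2(b) hold on rectangular eight-connected lattices with polynomially bounded nonnegative integer coefficients. Moreover, fix $1\le\gamma<l-1$ and $0<\eta<1$. Unless P = NP, no polynomial method fixes more than $\eta|T|$ pixels in every such problem that has at least $(1-\eta)|T|$ $\gamma$-stable pixels.*

**Proof.** Number the pixels of the given problem $1,\dots,m$, with the tested pixel ($z$ or $o$) last. In the rectangle $0\le i\le2m+1$, $-m\le j\le m$, assign to the pixel $t$ the block

$$B_t=\{(i,j): i-j=2t\ \text{ or }\ i+j=2t+1\}.\tag{19}$$

The blocks are disjoint by parity. Each consists of two diagonal segments. The point $(t+t',t'-t)$ lies on the first segment of $B_t$, and its right neighbor lies on the second segment of $B_{t'}$. So every block is connected, and any two blocks are adjacent.

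Put $q_t$ on one point of $B_t$, and $C_{tt'}$ on one edge between $B_t$ and $B_{t'}$. Give each edge inside a block a coefficient exceeding $\gamma$ times the sum of all original coefficients. A labeling that breaks such an edge is worse than a constant labeling in every $\gamma$-perturbation. Hence admissible labelings are constant on blocks, and every point of $B_t$ has the same sets $L(1)$ and $L(\gamma)$ as $t$. The constant denominator of $\theta$ in (6) is removed by scaling.

The block $B_m$ meets the bottom row at $(m,-m)$. Append $\lceil(2m+1)/\eta\rceil$ rows below it and include them in $B_m$. This block now covers at least a share $1-\eta$ of the lattice. If $\varphi$ is unsatisfiable, all its points are $\gamma$-stable by (7), and the supposed method must fix one of them to $s$. If $\varphi$ is satisfiable, no method may do so. ∎

Choosing the orderings and splittings of [1] by an unlimited search does not lower the threshold either. Define a ***checkable condition*** as a polynomial test that receives a problem, a pixel $t$, a label $s$ and a witness of polynomial length, and accepts only if $s\in L_t(1)$. For example, the witness may be a sequence of label orderings and auxiliary problems whose defining inequalities are checked edge by edge.

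***Corollary 2.*** *Let $1\le\gamma<l-1$, and assume NP ≠ coNP. For every checkable condition, some Potts problem has a $\gamma$-stable pixel whose optimal label is accepted with no witness.*

**Proof.** Otherwise, by (7), a formula is unsatisfiable exactly when an accepted witness for $(z,s)$ exists. This puts unsatisfiability in NP. ∎

Finally, the unary coefficients have to be perturbed for any finite threshold to exist. They are kept unchanged in [14, 15].

***Corollary 3.*** *If stability is defined by perturbing only the coefficients $C_{tt'}$, then no polynomial method fixes with a constant factor on all Potts problems with $l$ labels, unless P = NP.*

**Proof.** Let $\gamma\ge2$ be an integer. Extend the problem of Lemma 2 by a pixel $z$ with $q_z(a)=\gamma$, $q_z(b)=\gamma+\frac12$ and $C_{zo}=1$. If $\varphi$ is satisfiable, $a$ is the only optimal label of $z$. Otherwise $o$ has label $b$ or $c$ under every perturbation. The label $b$ then earns at least $\gamma+\frac12$ in $z$, and every other label earns at most $\gamma$. So $z$ is stable with label $b$. ∎

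## Conclusion

Assuming P ≠ NP, the stability needed to certify optimal labels in the Potts model is exactly $l-1$. In this worst-case sense the one-against-all auxiliary problems are optimal among all polynomial methods, although other methods label more pixels on particular images. Exclusion of labels behaves differently. No constant factor is possible, while the factor $(l-1)|T|$ is attained by minimum cuts.

The lower bounds use non-planar structures and coefficients of very different sizes. Nothing is claimed here about four-connected lattices or coefficients of bounded ratio. The exact growth of the best exclusion factor, between the bounds of Theorem 2, is also not determined.

1. *Kovtun I.* Sufficient condition for partial optimality for (max, +)-labeling problems and its usage // Control Systems and Computers. – 2011. – N 2.
2. *Kovtun I.* Partial optimal labeling search for a NP-hard subclass of (max, +) problems // DAGM-Symposium. – 2003. – P. 402–409.
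3. *Dahlhaus E., Johnson D.S., Papadimitriou C.H., Seymour P.D., Yannakakis M.* The complexity of multiterminal cuts // SIAM J. Comput. – 1994. – **23**(4). – P. 864–894.
4. *Gridchyn I., Kolmogorov V.* Potts model, parametric maxflow and k-submodular functions // ICCV. – 2013. – arXiv:1310.1771.
5. *Shekhovtsov A., Hlaváč V.* On partial optimality by auxiliary submodular problems. – 2011. – arXiv:1109.1149.
6. *Shekhovtsov A.* Maximum persistency in energy minimization // CVPR. – 2014. – arXiv:1404.3653.
7. *Swoboda P., Shekhovtsov A., Kappes J.H., Schnörr C., Savchynskyy B.* Partial optimality by pruning for MAP-inference with general graphical models. – 2014. – arXiv:1410.6641.
8. *Shekhovtsov A., Swoboda P., Savchynskyy B.* Maximum persistency via iterative relaxed inference with graphical models. – 2015. – arXiv:1508.07902.
9. *Desmet J., De Maeyer M., Hazes B., Lasters I.* The dead-end elimination theorem and its use in protein side-chain positioning // Nature. – 1992. – **356**. – P. 539–542.
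10. *Bilu Y., Linial N.* Are stable instances easy? // Combinatorics, Probability and Computing. – 2012. – **21**(5). – P. 643–660.
11. *Velednitsky M.* Solving (k−1)-stable instances of k-terminal cut with isolating cuts. – 2018. – arXiv:1806.06091.
12. *Makarychev K., Makarychev Y., Vijayaraghavan A.* Bilu–Linial stable instances of max cut and minimum multiway cut // SODA. – 2014. – arXiv:1305.1681.
13. *Angelidakis H., Makarychev K., Makarychev Y.* Algorithms for stable and perturbation-resilient problems // STOC. – 2017.
14. *Lang H., Sontag D., Vijayaraghavan A.* Block stability for MAP inference // AISTATS. – 2019. – arXiv:1810.05305.
15. *Lang H., Sontag D., Vijayaraghavan A.* Graph cuts always find a global optimum for Potts models (with a catch) // ICML. – 2021. – arXiv:2011.03639.
16. *Arora S., Lund C., Motwani R., Sudan M., Szegedy M.* Proof verification and the hardness of approximation problems // J. ACM. – 1998. – **45**(3). – P. 501–555.
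17. *Raz R.* A parallel repetition theorem // SIAM J. Comput. – 1998. – **27**(3). – P. 763–803.
18. *Feige U.* A threshold of ln n for approximating set cover // J. ACM. – 1998. – **45**(4). – P. 634–652.
19. *Impagliazzo R., Levin L.A., Luby M.* Pseudo-random generation from one-way functions // STOC. – 1989. – P. 12–24.
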